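# Vertical Federated Learning with More Clients at Inference Than in Any Training Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning methods for missing features, such as LASER-VFL, return a predictor for every subset of the $K$ clients, including subsets larger than any seen in training. We ask whether these predictors can be accurate when nothing is assumed about the data. For a prescribed subset they cannot, but we show that for almost all subsets they can. Suppose that each client contributes one bit, such as the vote of a local classifier, and that each training sample is held by only $s$ clients. Then the training distribution determines the Bayes predictor, up to an exponentially small excess risk, for random subsets of nearly $2s-s^2/K$ clients. A split model with mean aggregation attains this guarantee from finitely many samples. The gain has the right order, since no method can reach $6.3s$ clients in general. The proof writes any test of randomly erased data as a quadratic form in vectors of low degree. It also shows that any two $s$-wise indistinguishable distributions on $K\gg s$ bits are close on almost every set of nearly $2s$ bits. Earlier results of this kind required symmetric distributions.

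## 1 Introduction

In vertical federated learning (VFL), clients $\mathcal K=\{1,\dots,K\}$ hold different features of the same samples and collaborate to predict a label $y$. Client $k$ holds the block $x_k$. A given sample is usually known to only some of the clients, which we call its *coalition*.

LASER-VFL (Valdeira et al., 2025) serves all coalitions with one set of parameters. For a coalition $I\subseteq\mathcal K$, it averages the available representations and applies a fusion model:

$$
h_I(x_I)=g\Big(\frac1{|I|}\sum_{k\in I}f_k(x_k)\Big). \tag{1}
$$

Each client has its own fusion model, and we omit that index. A training sample with coalition $J$ is used to train the predictors $h_I$ with $I\subseteq J$.

**Coalitions that training never sees.** Valdeira et al. point out that their method needs no fully observed samples, and their experiments include settings with fewer missing blocks at inference than in training. Suppose now that cost or policy limits every training sample to $s$ clients. The predictor (1) is still defined for $|I|>s$. However, it has no weight in the training objective, so convergence guarantees for that objective say nothing about it.

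It may seem that nothing could be said. If $y$ is plus or minus the parity of $s+1$ independent bits, no amount of training data reveals the sign. Yet when $K\gg s$, a random coalition of size $O(s)$ rarely contains those particular bits. This leads to the following question:

> *With no assumption on the data, can we learn Bayes-optimal predictors for typical coalitions that are larger than every coalition in the training set?*

The answer depends on the number $q$ of values that a client can contribute. It is yes for $q=2$. This case covers binary features. It also covers arbitrary blocks passed through fixed one-bit representations, such as the votes in the Ensemble baseline of Valdeira et al. on a binary task. The answer is also yes for $q=3$, which allows abstentions. Table 1 previews the results.

| Values per client | Learnable for every distribution | Not learnable in general |
|---|---|---|
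| $q=2$ | $m\le(2-\gamma)s$ | $m\ge 6.3s$ |
| $q=3$ | $m\le(9/8-\gamma)s$ | $m\ge 4.4s$ |
| $q\ge q_0(\gamma)$ | $m\le s$ | $m\ge(1+\gamma)s$ |

*Table 1: Random inference coalitions of size $m$, for fixed $\gamma>0$ and large $s$ and $K/s$.*

**Our contributions.**

- We prove that, for bits, marginals of order $s$ determine almost all marginals of order nearly $2s-s^2/K$ (Theorem 1). For example, training on half of the clients suffices for inference with nearly three quarters, and training on 90% suffices for nearly 99%.
- We learn predictors of the form (1) with this guarantee (Theorem 2). For $m\le(2-\gamma)s$ and $K\ge2s/\gamma$, the sample size is $Ke^{O(s)}$, with constants depending on $\gamma$.
- We show that the gain is at most a constant factor, and that this factor tends to one as $q$ grows (Theorem 3).

We do not determine the best constant for $q=2$, or whether a constant-factor gain exists for each fixed $q\ge4$.

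**Related work.** Guarantees that transfer information between missingness patterns usually rely on a model. Examples are Gaussian linear data (Le Morvan et al., 2020) and groups of patterns that share a regression function (Ma et al., 2025). Lossy population recovery needs no model (Moitra and Saks, 2013; Polyanskiy et al., 2017). There, however, coordinates are erased independently, so every pattern has positive probability in training.

The closest results concern *bounded indistinguishability* (Bogdanov et al., 2016b), the study of pairs of distributions with equal $s$-wise marginals. Bogdanov et al. (2019) and Williamson (2021, 2026) bound the distance between larger marginals when both distributions are invariant under permutations of the coordinates. We allow arbitrary distributions and average over the set of coordinates. Our proof borrows from quantum query algorithms (van Dam, 1998; Beals et al., 2001), but it uses only real linear algebra. Appendix A gives a detailed comparison.

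## 2 Definitions and Preliminaries

Let $(x,y)$ have an arbitrary law $P$ on $[q]^K\times\mathcal Y$, where $[q]=\{1,\dots,q\}$, $q\ge2$, and $\mathcal Y$ is finite. For $I\subseteq\mathcal K$, we write $P_I$ for the joint law of $(x_I,y)$, so the label is always included. Norms of laws are norms of their probability vectors.

Fix $1\le s\le K$. The learner receives $N$ independent samples $(J^n,x^n_{J^n},y^n)$. Here $(x^n,y^n)\sim P$, and the coalition $J^n$ is independent of $(x^n,y^n)$ and has size at most $s$. The learner outputs a family $h=(h_I)_{I\subseteq\mathcal K}$ of predictors with values in a finite set.

For a loss $\ell$ with values in $[0,1]$, the excess risk on $I$ is

$$
\mathcal E_I(h)=\mathbb E_P\,\ell(h_I(x_I),y)-\min_{h'}\mathbb E_P\,\ell(h'(x_I),y).
$$

We write $\mathcal E_m(h)$ for its average over the sets $I$ of size $m$. If $h_I$ is Bayes-optimal for another law $Q$, then

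$$
\mathcal E_I(h)\le\|P_I-Q_I\|_1. \tag{2}
$$

Indeed, the loss of $h_I$ minus the loss of any other predictor lies in $[-1,1]$ and has nonpositive mean under $Q$.

A function on $[q]^K$ has *degree at most $s$* if it is a sum of functions that each depend on at most $s$ coordinates. For $q=2$, this is the usual polynomial degree.

## 3 Our method

**Key idea.** We require all predictors to be Bayes-optimal for one joint law $Q$, and we fit $Q$ to the observed marginals. Many laws fit equally well, and they can disagree completely on a given large coalition. Our main result shows that they nearly agree on most coalitions. It therefore does not matter which of them training selects.

### 3.1 A family of predictors sharing one joint law

The parameters are $d$ labeled prototypes, $\theta=((c^1,b^1),\dots,(c^d,b^d))$, with $c^j\in[q]^K$ and $b^j\in\mathcal Y$. Let $Q^\theta$ be their empirical law, and define

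$$
f_k(x_k)=\big(\mathbf 1\{x_k=c^j_k\}\big)_{j=1}^d,
\qquad
g(v)\in\arg\min_a\sum_{j:\,v_j=1}\ell(a,b^j). \tag{3}
$$

Coordinate $j$ of the averaged representation equals one exactly when $c^j_I=x_I$. Hence (1) and (3) give a Bayes predictor under $Q^\theta$ for every nonempty $I$.

### 3.2 Training on small coalitions

We replace the supervised loss of LASER-VFL by a quadratic score on the observed features and label:

$$
\widehat{\mathcal L}(\theta)=\mathbb E_{|J|=s}\|Q^\theta_J\|_2^2-\frac2N\sum_{n=1}^NQ^\theta_{J^n}(x^n_{J^n},y^n). \tag{4}
$$

Here $\mathbb E_{|J|=s}$ is the uniform average over sets of size $s$. Training returns a minimizer $\hat\theta$ of (4). Inference applies (1) and (3) with $\hat\theta$ to whichever coalition is present. We denote the resulting family by $\hat h$.

This is a standard least-squares aggregation estimator (Juditsky and Nemirovski, 2000). What is new is its guarantee on larger coalitions. Our claims are statistical, and we do not address the cost or the privacy of minimizing (4).

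## 4 Extrapolation guarantees

We first define how much of the training coalition size is needed for each client at inference. For $p\in(0,1]$, let $\rho\in[0,1)$ be the unique solution of the first equation below, and define $c_q(p)$ by the second:

$$
1-p=\frac{(q-1)\rho^2}{1+(q-2)\rho},
\qquad
c_q(p)=2\Big(1-\frac1q\Big)(1-\rho). \tag{5}
$$

In particular,

$$
c_2(p)=1-\sqrt{1-p},
\qquad
c_3(p)=\frac{3+p-\sqrt{(1-p)(9-p)}}3 .
$$

As $p\to0$, we have $c_2(p)\sim p/2$ and $c_3(p)\sim8p/9$. For $q\ge4$, we have $c_q(p)>p$, and the results of this section give no gain.

Let $I$ contain each client $k$ independently with probability $p_k\in(0,1]$. Let $Z\in([q]\cup\{*\})^K$ equal $x$ on $I$ and $*$ elsewhere. We write

$$
\tau=\sum_{k=1}^Kc_q(p_k),
\qquad
\varepsilon(s,\tau)=\sqrt2\,\exp\Big(-\frac{(s-\tau)^2}{16s}\Big).
$$

Let $e_0,\dots,e_{q-1}$ be an orthonormal basis of $\mathbb R^q$. Let $v_1,\dots,v_q$ be unit vectors orthogonal to $e_0$ with pairwise inner products $-1/(q-1)$. With $t_k=c_q(p_k)/2$, define the unit vectors

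$$
\psi_x=\bigotimes_{k=1}^K\big(\sqrt{1-t_k}\,e_0+\sqrt{t_k}\,v_{x_k}\big). \tag{6}
$$

Our first lemma shows that these vectors reproduce the first two moments of every statistic of the erased data.

**Lemma 1 (Quadratic representation).** *For every real function $\phi$ of $Z$, there is a symmetric matrix $O$ such that, for all $x\in[q]^K$,*

$$
\langle\psi_x,O\psi_x\rangle=\mathbb E[\phi(Z)\mid x]
\qquad\text{and}\qquad
\|O\psi_x\|^2=\mathbb E[\phi(Z)^2\mid x].
$$

Most of the squared norm of $\psi_x$ lies on entries that depend on about $\tau/2$ clients. The matrix $O$ may have a large norm, but the second identity lets us clip its spectrum. This gives the next lemma.

**Lemma 2 (Low-degree approximation).** *If $|\phi|\le1$ and $\tau\le s$, there is a function $R$ of degree at most $s$ such that, for all $x\in[q]^K$,*

$$
\big|\mathbb E[\phi(Z)\mid x]-R(x)\big|\le\varepsilon(s,\tau).
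$$

**Theorem 1 (Main result).** *Let $P$ and $Q$ be any laws on $[q]^K\times\mathcal Y$ with $P_J=Q_J$ for all $|J|=s$.*

*(a) If $I$ contains each client $k$ independently with probability $p_k$, and $\tau\le s$, then*

$$
\mathbb E\,\|P_I-Q_I\|_1\le2\,\varepsilon(s,\tau).
$$

*(b) If $1\le m\le K$ and $\tau=Kc_q(m/K)\le s$, then*

$$
\mathbb E_{|I|=m}\|P_I-Q_I\|_1\le4\,\varepsilon(s,\tau).
$$

*The same bounds hold for the average excess risk under $P$ of the Bayes predictors of $Q$.*

For $q=2$, the condition in (b) is exactly

$$
m\le2s-\frac{s^2}K .
$$

If it holds with $(1-\gamma)s$ in place of $s$, the bound is at most $6e^{-\gamma^2s/16}$. By Markov's inequality, the excess risk is then exponentially small on all but an exponentially small fraction of the coalitions.

For a finite-sample guarantee, we specify the law of the training coalitions.

**Assumption 1 (Uniform training coalitions).** *Each $J^n$ is uniform among the subsets of $\mathcal K$ of size $s$.*

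**Theorem 2 (Finite samples).** *Let Assumption 1 hold. Let $s\le m\le r\le K$ be integers with $\tau=r\,c_q(m/r)\le s$, and set*

$$
A=|\mathcal Y|\,q^s\binom rs,
\qquad
\Lambda=\log\big(q^K|\mathcal Y|\big).
$$

*Then, for every $P$,*

$$
\mathbb E\,\mathcal E_m(\hat h)\le4\,\varepsilon(s,\tau)+6\sqrt A\,\Big(\frac1d+\sqrt{\frac{2\Lambda}N}\Big)^{1/2}.
$$

The parameter $r$ appears only in the analysis. Taking $r=K$ covers the whole range of Theorem 1(b) above $s$.

A smaller $r$ is better when $K\gg s$. Let $q=2$, $\gamma\in(0,1]$, $s\le m\le(2-\gamma)s$ and $r=\lceil2s/\gamma\rceil\le K$. Then $\tau\le(1-\gamma/4)s$ and $A\le|\mathcal Y|(17/\gamma)^s$. An excess risk of $6e^{-\gamma^2s/256}+\epsilon$ is therefore attained with

$$
d=O(A/\epsilon^2),
\qquad
N=O(\Lambda A^2/\epsilon^4).
$$

The width does not depend on $K$, and the sample size is linear in $K$. The exponential dependence on $s$ is unavoidable even with complete data. To see this, assign independent random labels to $2^{\lfloor m/2\rfloor}$ random feature vectors. A random set of $m$ bits identifies the vector with high probability, but its label is unpredictable until that vector has been sampled.

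## 5 Limits of extrapolation

We now show that the averaging over coalitions and the small alphabet are both needed, and that the gain cannot be superlinear. Let

$$
H_q(u)=u\log_q(q-1)-u\log_qu-(1-u)\log_q(1-u).
$$

**Theorem 3 (Impossibility).** *Consider binary labels and the 0–1 loss. Fix any learner, any $N$, and any law of training coalitions of size at most $s<K$.*

*(a) For each fixed $I$ with $|I|>s$, some $P$ gives $\mathbb E\,\mathcal E_I\ge1/2$.*

*(b) If $q>K$ is a prime power, some $P$ gives $\mathbb E\,\mathcal E_{s+1}\ge1/2$.*

*(c) Let $\lambda\ge2$ be an integer, and let $\kappa$ satisfy $1-e^{-\kappa/\lambda}>H_q(1/\lambda)$. There is $c=c(q,\lambda,\kappa)>0$ such that, whenever $\kappa s\le m\le K$, some $P$ gives $\mathbb E\,\mathcal E_m\ge1/2-3e^{-cs}$.*

Part (a) is the parity example, and part (b) is the secret-sharing scheme of Shamir (1979). Part (c) adapts the usual random-coding argument and gives the last column of Table 1:

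- For $q=2$, take $\lambda=8$ and $\kappa=6.3$. Then $1-e^{-\kappa/\lambda}>0.545$ and $H_2(1/8)<0.544$.
- For $q=3$, take $\lambda=6$ and $\kappa=4.4$. Then $1-e^{-\kappa/\lambda}>0.519$ and $H_3(1/6)<0.516$.
- For any $\kappa>1$, choose $\lambda$ with $1-e^{-\kappa/\lambda}>1/\lambda$. The condition holds for large $q$, since $H_q(1/\lambda)\to1/\lambda$.

All proofs are in Appendix B.

## 6 Conclusions

When each client contributes one bit, the Bayes predictor can be learned for almost all coalitions of nearly twice the training size, provided $K\gg s$. This requires no model for the data, and the architecture of LASER-VFL can represent the resulting predictors.

Two questions remain open. The best extrapolation factor for bits lies between $2$ and $6.3$. For fixed $q\ge4$, we do not know whether it exceeds one.

## A Additional discussions

### A.1 A detailed comparison with the closest results

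**Symmetric distributions.** Bogdanov et al. (2019, Theorem 1.2) consider symmetric distributions on $K$ bits with equal $s$-wise marginals. They show that the $m$-wise marginals are within $O(m^{3/2})e^{-s^2/(1156m)}$ in total variation for $s<m\le K/64$. Williamson (2021, 2026) refines the symmetric theory. Symmetry reduces the problem to polynomials in the Hamming weight.

For general distributions, Bogdanov et al. note that a particular set of $s+1$ bits can distinguish perfectly. Theorem 1 shows that such sets are exponentially rare up to size nearly $2s-s^2/K$. Theorem 3(c) shows that the nearly quadratic range of the symmetric case does not extend to general distributions.

**Secret sharing.** Suppose that any $s$ shares reveal nothing about a secret and that every $m$ shares determine it, where $1<s<m<K$. Bogdanov et al. (2016a) prove that $q\ge(m+1)/(m-s)$, so $m>2s$ for one-bit shares. Their bound concerns exact reconstruction by every set.

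When $K\gg s$, Theorem 1 gives asymptotically the same factor against any constant advantage on a random set. Perfect privacy matters here. If a small statistical leakage is allowed, Lin et al. (2019) achieve any constant ratio $m/s>1$ with one-bit shares.

**Polynomial approximation.** Ivanisvili et al. (2024) find a quadratic gain in uniform approximation near full degree, similar to our relation $1-m/K=(1-s/K)^2$. Their error is proportional to the sensitivity of the function. Lemma 2 assumes no bound on sensitivity.

### A.2 On the origin of the quadratic representation

For $q=2$, the vectors (6) are a product version of the oracle-interrogation states of van Dam (1998). The step from a quadratic form in these vectors to a polynomial of twice their degree is the polynomial method of Beals et al. (2001).

The rank-one matrices in the proof of Lemma 1 come from unambiguous state discrimination (Chefles, 1998), which turns such vectors into erased symbols (Chailloux and Tillich, 2024). Discrimination requires all the matrices, including the one for erasure, to be positive semidefinite. For $q=2$, it then reveals a bit with probability only $c_2(p)$, which gives no extrapolation.

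We drop positivity. Our erasure matrix has eigenvalues $\pm\sqrt{1-p}$ when $q=2$, so it is not part of any measurement. The new observation is that the orthogonality relation (7) below still holds, and that it supplies the second-moment bound needed to clip the spectrum.

## B Proofs

### B.1 Preliminaries

We use the following standard facts.

1. If $B$ is a sum of independent Bernoulli variables with mean $\mu\le a$, then $\mathbb P(B\ge a)\le\exp(-(a-\mu)^2/(a+\mu))$.
2. If a binomial variable $B$ has integer mean $m$, then $\mathbb P(B\ge m)\ge1/2$.
3. If each of $\xi_1,\dots,\xi_M$ is a centered average of $N$ independent $[0,1]$-valued variables, then $\mathbb E\max_i\xi_i\le\sqrt{\log M/(2N)}$.
4. Under the uniform measure on $[q]^L$, a function of degree at most $s$ is an orthogonal sum of functions of $x_S$ over $|S|\le s$ (the Efron–Stein decomposition). The space of such functions has dimension $\sum_{j\le s}\binom Lj(q-1)^j$. This is at most $q^{LH_q(s/L)}$ when $s/L\le1-1/q$.

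For a signed measure $\Delta$ on $[q]^K\times\mathcal Y$, let $D_j=\mathbb E_{|I|=j}\|\Delta_I\|_1$. Marginalization does not increase the $\ell_1$ norm, so $D_j$ is nondecreasing in $j$.

### B.2 Proof of Lemma 1

First consider one client, with parameters $p$, $\rho$ and $t$. Write $\psi_a=\sqrt{1-t}\,e_0+\sqrt t\,v_a$ for $a\in[q]$. By (5), for $a\ne b$,

$$
\langle\psi_a,\psi_b\rangle=1-\frac{qt}{q-1}=\rho .
$$

The orthogonal projection of $\psi_a$ onto the span of the other $\psi_b$ is

$$
\frac{\rho}{1+(q-2)\rho}\sum_{b\ne a}\psi_b,
$$

because this vector has inner product $\rho$ with each of them. Its squared norm equals its inner product with $\psi_a$, which is $1-p$ by (5). The residual therefore has squared norm $p$.

Let $u_a$ be the normalized residual. Then $\langle u_a,\psi_a\rangle^2=p$, and $\langle u_a,\psi_b\rangle=0$ for $b\ne a$. Define the symmetric matrices

$$
M_a=u_au_a^\top\quad(a\in[q]),
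\qquad
M_*=\mathrm{Id}-\sum_{a\in[q]}M_a .
$$

We have $M_b\psi_a=0$ for $b\in[q]\setminus\{a\}$. Hence $M_a\psi_a$ and $M_*\psi_a$ are the components of $\psi_a$ along $u_a$ and orthogonal to $u_a$. Their squared norms are $p$ and $1-p$. For one client, we have thus shown that

$$
\langle M_z\psi_x,M_{z'}\psi_x\rangle=\mathbf 1\{z=z'\}\,\mathbb P(Z=z\mid x),
\qquad
\sum_zM_z=\mathrm{Id}. \tag{7}
$$

For $K$ clients, let $M_z=\bigotimes_kM^{(k)}_{z_k}$, where $M^{(k)}$ is built from $p_k$. Inner products of tensor products multiply, and the erasures are independent. So (7) holds for $K$ clients as well.

Set $O=\sum_z\phi(z)M_z$, which is symmetric. Since $\psi_x=\sum_zM_z\psi_x$, expanding with (7) gives

$$
\langle\psi_x,O\psi_x\rangle=\sum_z\phi(z)\,\mathbb P(Z=z\mid x),
\qquad
\|O\psi_x\|^2=\sum_z\phi(z)^2\,\mathbb P(Z=z\mid x). \qquad\blacksquare
$$

### B.3 Proof of Lemma 2

Let $O$ be given by Lemma 1, so that $\|O\psi_x\|\le1$ for all $x$.

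**Clipping the matrix.** For $C>0$, obtain $O_C$ from $O$ by clipping its eigenvalues to $[-C,C]$. An eigenvalue $\omega$ moves by $(|\omega|-C)_+\le\omega^2/(4C)$. Expanding $\psi_x$ in an eigenbasis gives

$$
\big|\langle\psi_x,(O-O_C)\psi_x\rangle\big|\le\frac{\|O\psi_x\|^2}{4C}\le\frac1{4C}. \tag{8}
$$

**Truncating the vector.** Call $\{k:i_k\ne0\}$ the support of the basis vector $e_{i_1}\otimes\dots\otimes e_{i_K}$. By (6), the corresponding entry of $\psi_x$ depends only on the coordinates of $x$ in that support. Let $\Pi$ project onto the basis vectors whose support has size at most $s/2$, and define

$$
R(x)=\langle\Pi\psi_x,O_C\Pi\psi_x\rangle .
$$

Each term of this quadratic form depends on at most $s$ coordinates of $x$. Hence $R$ has degree at most $s$.

The squared entries of $\psi_x$ form a product distribution in which $i_k\ne0$ has probability $t_k$. Let $B$ be a sum of independent $\mathrm{Bernoulli}(t_k)$ variables, so that $\mathbb EB=\tau/2$. By Fact 1,

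$$
\|\psi_x-\Pi\psi_x\|^2=\mathbb P(B>s/2)\le\exp\Big(-\frac{(s-\tau)^2}{2(s+\tau)}\Big)\le\beta,
\qquad
\beta:=\exp\Big(-\frac{(s-\tau)^2}{4s}\Big).
$$

Since $O_C$ is symmetric and has norm at most $C$,

$$
\big|\langle\psi_x,O_C\psi_x\rangle-R(x)\big|
=\big|\langle\psi_x-\Pi\psi_x,\,O_C(\psi_x+\Pi\psi_x)\rangle\big|
\le2C\sqrt\beta. \tag{9}
$$

Add (8) and (9), and take $C=(8\sqrt\beta)^{-1/2}$. The total error is at most $\sqrt2\,\beta^{1/4}=\varepsilon(s,\tau)$. $\blacksquare$

### B.4 Proof of Theorem 1

Let $\Delta=P-Q$, and identify $Z$ with $(I,x_I)$. For each $y\in\mathcal Y$, set $\phi_y(I,x_I)=\operatorname{sign}\Delta_I(x_I,y)$. Let $R_y$ be the approximation that Lemma 2 gives for $\phi_y$. Since $\|\Delta\|_1\le2$,

$$
\mathbb E\|\Delta_I\|_1
=\sum_{x,y}\Delta(x,y)\,\mathbb E[\phi_y(Z)\mid x]
\le2\,\varepsilon(s,\tau)+\sum_{x,y}\Delta(x,y)R_y(x). \tag{10}
$$

This inequality holds for any two laws $P$ and $Q$. If $\Delta_J=0$ for all $|J|=s$, the last sum vanishes, because each $R_y$ has degree at most $s$. This proves (a).

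For (b), take $p_k=m/K$ for all $k$. Given its size, $I$ is uniform. By Fact 2 and the monotonicity of $D_j$, we have $\mathbb E\|\Delta_I\|_1\ge D_m/2$, so (b) follows from (a). The claim about excess risk follows from (2). $\blacksquare$

### B.5 Proof of Theorem 2

Write $\delta(Q)=\mathbb E_{|J|=s}\|P_J-Q_J\|_2^2$.

**A stable form of Theorem 1.** Let $Q$ be any law, and let $\Delta=P-Q$. Fix a set $T$ of $r$ clients. Apply (10) to $P_T$ and $Q_T$, with each client of $T$ present with probability $m/r$. The resulting functions $R_y$ on $[q]^T$ satisfy $|R_y|\le1+\sqrt2<3$.

Assign each Efron–Stein component of $R_y$ to one set $J\subseteq T$ of size $s$ that contains its coordinates. This gives an orthogonal decomposition $R_y=\sum_JR_{y,J}(x_J)$. Therefore

$$
\sum_y\sum_J\sum_{a\in[q]^J}R_{y,J}(a)^2\le9\,|\mathcal Y|\,q^s .
$$

By the Cauchy–Schwarz inequality, the last sum in (10) satisfies

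$$
\sum_{y,J,a}\Delta_J(a,y)R_{y,J}(a)
\le3\Big(|\mathcal Y|\,q^s\sum_{J\subseteq T,\ |J|=s}\|\Delta_J\|_2^2\Big)^{1/2}.
$$

Now average over a uniform $T$. By Jensen's inequality, the right-hand side has mean at most $3\sqrt{A\,\delta(Q)}$. The size of $I$ is binomial with mean $m$, and $I$ is uniform in $\mathcal K$ given its size. As in Section B.4, we obtain

$$
D_m\le4\,\varepsilon(s,\tau)+6\sqrt{A\,\delta(Q)}. \tag{11}
$$

**Estimating the small marginals.** We use Maurey's sampling argument. If the $d$ prototypes are drawn independently from $P$, then $\mathbb E\|Q^\theta_J-P_J\|_2^2\le1/d$ for every $J$. So some fixed $\theta^\circ$ has $\delta(Q^{\theta^\circ})\le1/d$.

For $(c,b)\in[q]^K\times\mathcal Y$, define

$$
\xi(c,b)=\frac1N\sum_{n=1}^N\mathbf 1\{c_{J^n}=x^n_{J^n},\ b=y^n\}-\mathbb E_{|J|=s}P_J(c_J,b).
$$

By Assumption 1, $\xi(c,b)$ has mean zero. Expanding (4) gives

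$$
\widehat{\mathcal L}(\theta)=\delta(Q^\theta)-\mathbb E_{|J|=s}\|P_J\|_2^2-2\langle Q^\theta,\xi\rangle .
$$

Since $\widehat{\mathcal L}(\hat\theta)\le\widehat{\mathcal L}(\theta^\circ)$, it follows that

$$
\delta(Q^{\hat\theta})\le\frac1d+2\max_{c,b}\xi(c,b)-2\langle Q^{\theta^\circ},\xi\rangle .
$$

The last term has mean zero, so Fact 3 gives $\mathbb E\,\delta(Q^{\hat\theta})\le1/d+\sqrt{2\Lambda/N}$. Combining this with (2), (11) and Jensen's inequality proves the theorem. $\blacksquare$

### B.6 Proof of Theorem 3

Take $\mathcal Y=\{-1,1\}$. In each part, we construct laws $P^+$ and $P^-$ that differ by flipping the label and satisfy $P^+_J=P^-_J$ for all $|J|\le s$.

The learner's output then has the same distribution under both laws. The errors of any predictor under $P^+$ and $P^-$ sum to one. So under one of the two laws, the learner's expected error is at least $1/2$. It remains to bound their common Bayes error.

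**(a)** Let the $x_k$ be independent and uniform on two symbols, which we identify with $\pm1$. Let $y=\pm\prod_{k\in I}x_k$. The label is independent of any $s$ coordinates, and the Bayes error on $I$ is zero.

**(b)** Identify $[q]$ with $\mathbb F_q$, and fix distinct nonzero points $\alpha_1,\dots,\alpha_K$. Draw a uniform bit $u$ and a uniform polynomial $f$ of degree at most $s$ with $f(0)=u$. Set $x_k=f(\alpha_k)$ and $y=\pm(-1)^u$. Any $s$ coordinates are independent of $u$, and any $s+1$ determine it.

**(c)** Define

$$
a=\lambda H_q(1/\lambda),
\qquad
\gamma=\frac{\lambda(1-e^{-\kappa/\lambda})-a}3>0,
\qquad
L=\lambda s,
\qquad
M=\big\lceil q^{(a+\gamma)s}\big\rceil .
$$

Draw independent uniform words $w^1,\dots,w^M\in[q]^L$. Assign each client $k$ an independent uniform position $\pi(k)\in[L]$, and set $x^j_k=w^j_{\pi(k)}$.

*A large coalition identifies the word.* Fix $I$ of size $m$. Let $U$ be the number of distinct positions assigned to its first $m_0=\lceil\kappa s\rceil$ clients. Then

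$$
\mathbb EU\ge L(1-e^{-m_0/L})\ge(a+3\gamma)s .
$$

Changing one assignment changes $U$ by at most one. McDiarmid's inequality therefore gives

$$
\mathbb P\big(U<(a+2\gamma)s\big)\le e^{-2\gamma^2s/(\kappa+1)} .
$$

Outside this event, and for each fixed $j$, some $j'\ne j$ has $x^{j'}_I=x^j_I$ with probability at most $(M-1)q^{-U}\le q^{-\gamma s}$. By averaging,  we can fix the words and $\pi$ so that, for uniform $j$ and $I$, such a collision has probability at most $q^{-\gamma s}+e^{-2\gamma^2s/(\kappa+1)}$.

*Small coalitions learn nothing about the label.* Consider the set of $\eta\in[-1,1]^M$ such that $\sum_j\eta_jR(w^j)=0$ for every $R$ on $[q]^L$ of degree at most $s$. This is a nonempty polytope. By Fact 4, it is cut out of the cube by at most $q^{as}$ linear equations. Choose a vertex $\eta$. At most $q^{as}$ of its coordinates lie strictly between $-1$ and $1$.

Under $P^\pm$, draw $j$ uniformly, set $x=x^j$, and draw $y$ with mean $\pm\eta_j$. For $|J|\le s$ and $z\in[q]^J$,

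$$
P^+_J(z,y)-P^-_J(z,y)=\frac yM\sum_{j=1}^M\eta_j\,\mathbf 1\{x^j_J=z\}=0,
$$

because the indicator depends on at most $s$ positions of $w^j$.

If there is no collision and $|\eta_j|=1$, then $x_I$ determines $y$. The Bayes error, averaged over $I$, is therefore at most

$$
2q^{-\gamma s}+e^{-2\gamma^2s/(\kappa+1)}\le3e^{-cs},
\qquad
c=\min\Big\{\gamma\log q,\ \frac{2\gamma^2}{\kappa+1}\Big\}. \qquad\blacksquare
$$
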